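# How the Limit of a Tikhonov–Ishikawa Scheme for Split Feasibility and Fixed Point Problems Depends on Its Starting Point

Claude

*Autonomous unpublished manuscript*

Reich and Taiwo proved that a regularized Ishikawa-type scheme converges weakly to a solution of a split feasibility and fixed point problem with an $L$-Lipschitzian pseudocontraction. We show that the limit is a norm-continuous function of the starting point, and that no modulus of continuity can be guaranteed. Indeed, for every $L>1$ and all parameters admissible for $A=I$, every continuous mapping between finite-dimensional cubes is, up to isometries, a restriction of this function for some finite-dimensional problem. For constant Ishikawa weights and $k$-strict pseudocontractions, we find the exact threshold for $k$. Up to the threshold the dependence is nonexpansive, and beyond it all these continuous mappings occur.

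*Keywords:* Continuous dependence, Hilbert space, Ishikawa iteration, pseudocontractive mapping, split feasibility problem.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 65J15.

## 1. Introduction

Consider real Hilbert spaces $H_1$ and $H_2$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and a bounded linear operator $A:H_1\to H_2$. Let $S:H_2\to H_2$ be nonexpansive and let $T:H_1\to H_1$ be an $L$-Lipschitzian pseudocontraction, where $L\ge1$. The split feasibility and fixed point problem asks for a point of

$$\Gamma:=\{x\in C\cap Fix(T):\ Ax\in Q\cap Fix(S)\}.$$

We assume throughout that $\Gamma\neq\emptyset$.

When $S$ and $T$ are identity mappings, this is the problem of Censor and Elfving [5]. Byrne [3] solved it by the $CQ$-algorithm, and Xu [13] added a Tikhonov term. To handle a pseudocontraction $T$, for which Mann's iteration may fail [8], Chen et al. [7] combined an extragradient step with Ishikawa's iteration [11]. Reich and Taiwo [12] then halved the number of projections by means of the scheme

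$$\begin{cases}x_1\in C,\\ u_n=P_C\big(x_n-\gamma_n(A^*(I-SP_Q)Ax_n+\tau_nx_n)\big),\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nT\big((1-\beta_n)u_n+\beta_nTu_n\big).\end{cases}\tag{1}$$

Its parameters are called *admissible* if

(i) $\tau_n\in[0,1)$ and $\sum_n\tau_n<\infty$;

(ii) $0<\underline\gamma\le\gamma_n\le\bar\gamma<1/(\tau_n+\|A\|^2)$;

(iii) $0<c<\alpha_n<d<\beta_n<\bar\beta<1/(1+\sqrt{1+L^2})$.

**Theorem 1.1.** [12, Theorem 3.4] *For admissible parameters, every sequence generated by* (1) *has a weak limit, and this limit lies in $\Gamma$.*

The scheme therefore defines a *solution mapping*

$$R:C\to\Gamma,\qquad Rx_1:=\text{weak-}\lim_{n\to\infty}x_n.$$

Since regularization is introduced in [12] to deal with ill-posedness, it is natural to ask whether Theorem 1.1 can be supplemented by a stability estimate for $R$.

If $T$ is nonexpansive, then so is each step of (1), and hence so is $R$. For a pseudocontraction, the analysis in [11, 12] only gives a quasi-nonexpansive step. The limit of the iterates of a continuous quasi-nonexpansive mapping is continuous on the set where they converge strongly; see Chaoha [6]. Projection methods, however, need not converge strongly [10], although they do under additional regularity [4]. In the negative direction, the closest result we know is due to Gorbunov, Loizou and Gidel [9]. They showed that one extragradient step can increase the distance between two points, even for a cocoercive operator. This does not determine what happens to the limits.

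We prove three results. To state them, set

$$k_*(\alpha,\beta):=1-\frac{\alpha(1+\beta)+\sqrt{\alpha^2(1-\beta)^2+4\beta(1-\alpha)^2}}{2}.\tag{2}$$

- Under the hypotheses of Theorem 1.1 alone, $R$ is norm-to-norm continuous (Theorem 3.2).
- For every $L>1$ and all parameters admissible for $A=I$, each continuous mapping $[-1,1]^m\to[-1,1]^l$ is, up to isometries, a restriction of a solution mapping in $\mathbb R^{m+3l+3}$. Here $C$ is a hyperplane and $T$ is a strict pseudocontraction (Theorem 3.8).
- For $L>1$, constant weights $\alpha,\beta$ and $k$-strict pseudocontractions, the preceding assertion holds exactly when $k>k_*(\alpha,\beta)$. Otherwise $R$ is always nonexpansive (Corollary 3.9).

Section 2 collects the facts we need, and Section 3 contains the proofs of these results. Section 4 treats the convex minimization problem considered in [12]. Examples and conclusions follow in Sections 5 and 6.

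## 2. Preliminaries

We always write $F:=I-T$.

**Definition 2.1.** A self-mapping $T$ of a real Hilbert space is *$k$-strictly pseudocontractive*, where $0\le k<1$, if

$$2\langle Fx-Fy,x-y\rangle\ge(1-k)\|Fx-Fy\|^2\quad\text{for all }x,y.\tag{3}$$

It is *pseudocontractive* if (3) holds with $k=1$.

Expanding squares shows that these are the usual definitions. It also shows that, for $k<1$, inequality (3) holds if and only if $I-(1-k)F$ is nonexpansive [2].

**Lemma 2.2.** (cf. [12, Lemma 3.2]) *Under* (i) *and* (ii), *the mapping $x_n\mapsto u_n$ in* (1) *is nonexpansive on $H_1$.*

**Proof.** Put $U=A^*(I-SP_Q)A$. As $SP_Q$ is nonexpansive,
$$2\|A\|^2\langle Ux-Uy,x-y\rangle\ge\|Ux-Uy\|^2.$$
Hence $I-\gamma U$ is nonexpansive whenever $\gamma\geq0$ and $\gamma\|A\|^2\le1$. Take $\gamma=\gamma_n/(1-\gamma_n\tau_n)$, multiply by $1-\gamma_n\tau_n$ and apply $P_C$. □

The next standard fact follows by mollification in each of the two open half-spaces.

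**Lemma 2.3.** *Suppose that a continuous self-mapping of a Euclidean space is locally Lipschitzian off a hyperplane, and that its derivative has norm at most $M$ almost everywhere. Then it is $M$-Lipschitzian.*

## 3. Main results

The parameters are admissible throughout. In particular, $\alpha_n<\beta_n<1/2$ and $L\beta_n<1$. Set

$$\sigma_n:=\gamma_n\tau_n,\qquad c_1:=1-2\bar\beta-L^2\bar\beta^2>0.$$

The last line of (1) reads $x_{n+1}=W_nu_n$, where

$$W_nu:=u-\alpha_n\beta_nFu-\alpha_nF(u-\beta_nFu).$$

### 3.1. Continuity of the solution mapping

Part (a) of the following lemma is Ishikawa's inequality [11]. Part (b) compares two arbitrary points, with an error that involves the residual at only one of them.

**Lemma 3.1.** *Let $u,\tilde u\in H_1$.*

(a) *If $Tu=u$, then $\|W_n\tilde u-u\|^2\le\|\tilde u-u\|^2-cdc_1\|F\tilde u\|^2$.*

(b) *In general, $\|W_nu-W_n\tilde u\|^2\le\|u-\tilde u\|^2+c_1^{-1}\|Fu\|^2$.*

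(c) *If $T$ has an $M$-Lipschitzian Fréchet derivative, then*
$$\|W_nu-W_n\tilde u\|^2\le(1+c_1^{-1}M^2\|Fu\|^2)\|u-\tilde u\|^2.$$

(d) *If $T$ is $k$-strictly pseudocontractive and $k\le k_*(\alpha_n,\beta_n)$, then $W_n$ is nonexpansive.*

**Proof.** We omit the index $n$. Put $y=u-\beta Fu$, $\tilde y=\tilde u-\beta F\tilde u$, and
$$f=Fu-F\tilde u,\qquad g=Fy-F\tilde y,\qquad h=\beta f+g.$$
Since $u-\tilde u=y-\tilde y+\beta f$, we have

$$\|Wu-W\tilde u\|^2=\|u-\tilde u\|^2-2\alpha\beta\langle f,u-\tilde u\rangle-2\alpha\langle g,y-\tilde y\rangle-2\alpha\beta\langle f,g\rangle+\alpha^2\|h\|^2.\tag{4}$$

Moreover,
$$-2\langle f,g\rangle=\|f-h\|^2-\|h\|^2-(1-2\beta)\|f\|^2,\qquad f-h=(Ty-Tu)-(T\tilde y-T\tilde u).$$
Thus $\|f-h\|\le L\beta\|f\|+\Delta$, where
$$\Delta:=\|T(u-\beta Fu)-Tu-T(\tilde u-\beta Fu)+T\tilde u\|.$$
The monotonicity of $F$ and the inequality $\alpha<\beta$ now give

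$$\|Wu-W\tilde u\|^2-\|u-\tilde u\|^2\le\alpha\beta\big(-c_1\|f\|^2+2L\beta\|f\|\Delta+\Delta^2\big)\le\frac{\Delta^2}{4c_1}.$$

The last step uses $c_1+L^2\beta^2\le1$ and $\alpha\beta\le1/4$. In case (a) we have $\Delta=0$. In general $\Delta\le2L\beta\|Fu\|\le2\|Fu\|$, and in case (c) we have $\Delta\le M\beta\|Fu\|\|u-\tilde u\|$. This proves (a)–(c).

For (d), put $\nu=1-k$. By (3) and (4),
$$\|Wu-W\tilde u\|^2\le\|u-\tilde u\|^2-\alpha E_\nu(f,g),$$
where

$$E_\nu(f,g):=\beta(\nu-\alpha\beta)\|f\|^2+2\beta(1-\alpha)\langle f,g\rangle+(\nu-\alpha)\|g\|^2.\tag{5}$$

This form is nonnegative exactly when $\nu$ is at least the larger root of $(\nu-\alpha\beta)(\nu-\alpha)=\beta(1-\alpha)^2$. That root is $1-k_*(\alpha,\beta)$. □

**Theorem 3.2.** *Let $\{x_n\}$ and $\{\tilde x_n\}$ be generated by* (1) *with the same data and parameters. For each fixed $x_1\in C$,*

$$\sup_n\|x_n-\tilde x_n\|\to0\quad\text{as }\tilde x_1\to x_1.\tag{6}$$

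*Consequently, $R$ is norm-to-norm continuous, and the starting points that yield strong convergence form a closed set. In addition:*

(a) *if $T$ has a Lipschitzian Fréchet derivative, then $R$ is Lipschitzian on bounded sets;*

(b) *if $T$ is $k$-strictly pseudocontractive and $k\le k_*(\alpha_n,\beta_n)$ for all $n$, then $R$ is nonexpansive.*

**Proof.** Fix $x^*\in\Gamma$. Lemma 2.2 gives $\|u_n-x^*\|\le\|x_n-x^*\|+\sigma_n\|x^*\|$. By Lemma 3.1(a) and induction, both sides are at most
$$K:=\|x_1-x^*\|+\|x^*\|\sum_n\sigma_n.$$
Therefore
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2+2K\sigma_n\|x^*\|-cdc_1\|Fu_n\|^2,$$
and so

$$\sum_n\|Fu_n\|^2\le\frac{3K^2}{cdc_1}.\tag{7}$$

For $n\ge N$, Lemmata 2.2 and 3.1(b) yield
$$\|x_n-\tilde x_n\|^2\le\|x_N-\tilde x_N\|^2+c_1^{-1}\sum_{i\ge N}\|Fu_i\|^2.$$
The last term does not depend on $\tilde x_1$ and tends to zero as $N\to\infty$. The first $N$ iterates depend continuously on the starting point. This proves (6).

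The continuity of $R$ follows from the weak lower semicontinuity of the norm. The closedness assertion follows because a uniform limit of Cauchy sequences is Cauchy. Finally, (a) follows from Lemma 3.1(c) and (7), and (b) follows from Lemma 3.1(d). □

### 3.2. Realization of continuous mappings

In this subsection $L>1$ and the parameters are admissible for $A=I$. Then $\sigma_n<1/2$ and $\Pi:=\prod_n(1-\sigma_n)>0$. Until the end of the proof of Theorem 3.8, we fix $k<1$ satisfying one of the following conditions:

(A) $k>(1-d)/(1+d)$;

(B) $\alpha_n\equiv\alpha$, $\beta_n\equiv\beta$ and $k>k_*(\alpha,\beta)$.

Put $\nu=1-k$, identify $\mathbb C$ with $\mathbb R^2$, and consider the open convex set
$$\Omega:=\{z\in\mathbb C:\ 2\operatorname{Re}z>\nu|z|^2,\ \ |z|<\min\{L-1,1/4\}\}.$$
If $F$ multiplies a complex coordinate by $z$ in its first evaluation and by $z'$ in its second, then $W_n$ multiplies that coordinate by
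$$\mu_n(z,z'):=1-\alpha_n\beta_nz-\alpha_nz'(1-\beta_nz).$$
For $z,z'\in\Omega$ we have $|\mu_n(z,z')-1|\le1/4$.

**Lemma 3.3.** *There are $z_0\in\Omega$, $c_0\in(0,1)$ and a piecewise smooth Lipschitzian function $\zeta:\mathbb R\to\Omega$, constant on each of $(-\infty,0]$ and $[1,\infty)$, such that for all $n$,*
$$\zeta(0)=z_0,\qquad|\mu_n(z_0,z_0)|\le1-c_0,\qquad|\mu_n(z_0,\zeta(\beta_n))|=1.$$

**Proof.** For any $z_0\in\Omega$, Lemma 3.1(a) applies to multiplication by $1-z_0$ and gives $|\mu_n(z_0,z_0)|^2\le1-cdc_1|z_0|^2$. This provides $c_0$.

In case (A), put $\nu'=2d/(1+d)>\nu$. For small $h>0$, define
$$z_0=\Big(\frac{\nu'}2-\frac{\mathrm i}h\Big)^{-1},\qquad\zeta(t)=\frac{-tz_0}{1-tz_0}\quad(d\le t\le1).$$
Then $\operatorname{Re}(1/\zeta(t))=1-\nu'/(2t)\ge\nu'/2$. Hence $z_0$ and $\zeta(t)$ lie in $\Omega$ when $h$ is small. Also $\mu_n(z_0,\zeta(\beta_n))=1$.

In case (B), choose $\nu<\nu'<1-k_*(\alpha,\beta)$ and nonzero real numbers $f,g$ with $E_{\nu'}(f,g)<0$. Set
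$$z_0=\Big(\frac{\nu'}2-\frac{\mathrm i}{hf}\Big)^{-1},\qquad z_1=\Big(\frac{\nu'}2-\frac{\mathrm i}{hg}\Big)^{-1}.$$
Both numbers satisfy $2\operatorname{Re}z=\nu'|z|^2$, and both lie in $\Omega$ for small $h>0$. The algebraic identity (4) gives, for small $h$,
$$|\mu_n(z_0,z_1)|^2=1-\alpha E_{\nu'}\big(z_0,z_1(1-\beta z_0)\big)=1-\alpha h^2E_{\nu'}(f,g)+O(h^3)>1.$$
So some $z_2$ on the segment $[z_0,z_1]$ satisfies $|\mu_n(z_0,z_2)|=1$. Put $\zeta=z_2$ on $[d,1]$.

In both cases, interpolate affinely on $[0,d]$ and extend by constants. □

Write $z(\lambda,t):=z_0+\lambda(\zeta(t)-z_0)$. For some $\delta_0\in(0,1/100)$, the set
$$Z:=\{z(\lambda,t):\ 0\le\lambda\le1+\delta_0,\ t\in\mathbb R\}$$
is a compact subset of $\Omega$. The function $\lambda\mapsto|\mu_n(z_0,z(\lambda,\beta_n))|$ is convex. Thus Lemma 3.3 implies, for $0<\eta<1$, that

$$|\mu_n(z_0,z(\lambda,\beta_n))|\ \begin{cases}\le1-c_0\eta&\text{if }0\le\lambda\le1-\eta,\\ \ge1+c_0\eta&\text{if }\lambda=1+\eta.\end{cases}\tag{8}$$

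Fix a continuous mapping $\varphi:[-1,1]^m\to[-1,1]^l$. We work in
$$H=\mathbb R\times\mathbb R\times\mathbb C^l\times\mathbb R^{m+1}\times\mathbb R^l,\qquad x=(t,s,q,v,w),\qquad C=\{t=0\}.$$

The coordinates have the following roles. The coordinate $s$ is a slow clock, and $t$ distinguishes the two evaluations of $F$. The direction of $v$ stores the argument of $\varphi$. By (8), an arbitrarily weak signal can decide whether $|q_i|$ grows or decays. The size of $|q_i|$ then pushes $w_i$ up or down toward its target, as in a classical relay controller. Because the signal can be so weak, the oscillation of $\varphi$ does not affect the Lipschitz constant of $T$.

**Construction 3.4.** Let $\delta\in(0,\delta_0]$, to be fixed in Lemma 3.5. Define
$$r=\delta\exp(-6-1/\delta),\quad\omega=\delta r,\quad\theta=\frac{c^2\omega}{256},\quad a_j=2^{-j},\quad b_j=(\delta\theta a_j)^2\quad(j\ge0),$$
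$$\rho_0=\frac{b_0}{\sqrt{m+1}},\qquad\rho_j=\frac{\rho_0\Pi}2\exp\Big(-\frac4{\Pi b_j}\Big)\quad(j\ge1).$$
Let $\chi$ denote truncation to $[-1,1]$, applied coordinatewise to vectors. Let $P_B$ be the projection onto the closed unit ball of $\mathbb R^{m+1}$.

By uniform approximation on compact sets, there are smooth compactly supported functions $\Phi_{j,i}$ on $\mathbb R^{m+1}$, for $j\geq1$ and $1\le i\le l$, such that

$$|\Phi_{j,i}(\rho(1,p))-\rho_0\varphi_i(p)|\le b_j\qquad(p\in[-1,1]^m,\ \rho_j\le\rho\le\rho_0).\tag{9}$$

Choose $\eta_j\in(0,\delta]$ so small that the functions
$$G_{j,i}(v,w,\xi):=\eta_j\,\chi\Big(5\chi\Big(\frac{\Phi_{j,i}(v)-w_i}{b_j}\Big)-\xi\Big)$$
are 1-Lipschitzian in $(v,w)$.

Next, take positive numbers $\varepsilon_j$, $j\ge1$, such that

$$\varepsilon_{j+1}\le\varepsilon_j/2,\qquad\varepsilon_j^2\le\delta b_j/2,\tag{10}$$

and put $\kappa_j=2\theta a_j\varepsilon_j^2/b_j$. Let
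$$\mathcal I_1=[(1+\theta)a_1,\infty),\qquad\mathcal I_j=[(1+\theta)a_j,a_{j-1}]\quad(j\ge2).$$
For $s\in\mathcal I_j$, let $\varepsilon(s)$, $\kappa(s)$, $b(s)$ and $G_i(s,\cdot)$ equal $\varepsilon_j$, $\kappa_j$, $b_j$ and $G_{j,i}$, respectively. Interpolate them affinely in $s$ on the gaps $(a_j,(1+\theta)a_j)$.

For $s>0$, put
$$\xi_i=\log\frac{|q_i|}{r\varepsilon(s)},\qquad\psi(\xi)=\min\{1,\max\{0,1-\delta(\xi-6)\}\},\qquad\lambda_i=\psi(\xi_i)\big(1+G_i(s,v,w,\xi_i)\big),$$
with $\xi_i=-\infty$ if $q_i=0$. Define $F=(F_t,F_s,F_q,F_v,F_w)$ by

$$\begin{aligned}F_t&=\delta t-\varepsilon,\qquad F_s=\kappa,\qquad F_{q_i}=z(\lambda_i,t/\varepsilon)\,q_i,\\ F_v&=\delta(v-\chi(v))+\varepsilon^2\big(\chi(v)+P_B(v/b)\big),\\ F_{w_i}&=\delta(w_i-\chi(w_i))+\varepsilon^2\big(\chi(w_i)-\omega\chi(\xi_i)\big).\end{aligned}\tag{11}$$

For $s\le0$, set $\varepsilon=\kappa=0$, omit the terms with the factor $\varepsilon^2$, and put $F_q=z_0q$. Finally, let $T=I-F$. Note that $T0=0$.

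By (10), we have $\kappa_{j+1}\le\kappa_j/2$ and $\kappa_j\le\delta\theta a_j$. Thus $\varepsilon$, $\kappa$ and $b$ are nondecreasing, and $\kappa$ is $\delta$-Lipschitzian. Since $\varepsilon^2$ is convex on each gap, we also have, for $s>0$,

$$\varepsilon^2\le\frac{\delta b}2,\qquad\text{and}\qquad\varepsilon(s)^2\le\frac{b_j}{2\theta a_j}\kappa(s)\ \text{ if }s\le\sup\mathcal I_j.\tag{12}$$

**Lemma 3.5.** *There is $\delta\in(0,\delta_0]$, independent of $\varphi$ and $\{\varepsilon_j\}$, for which $T$ is $L$-Lipschitzian and $k$-strictly pseudocontractive.*

**Proof.** The mapping $F$ is locally Lipschitzian off $\{s=0\}$. We have $\lambda_i=0$ when $|q_i|\ge\delta\varepsilon$. Hence $|F_{q_i}-z_0q_i|\le\delta\varepsilon$, and $F$ is continuous on $H$.

At almost every point, all the functions in (11) are differentiable. Fix such a point with $s>0$. A dot denotes the derivative in a direction $\dot x$. The constants in $O(\cdot)$ below depend only on $m$, $l$ and $\zeta$.

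Let $\mathcal H$ be the Jacobian of $(F_v,F_w)$ with respect to $(v,w)$. It is symmetric, and $\varepsilon^2I\le\mathcal H\le2\delta I$ by (12). Define $D\geq0$ by
$$D^2:=\delta\dot t^2+\kappa'\dot s^2+\|\dot q\|^2+\langle\mathcal H(\dot v,\dot w),(\dot v,\dot w)\rangle\le\|\dot x\|^2.$$
Then $|\dot t|\le D/\sqrt\delta$ and $\varepsilon\|(\dot v,\dot w)\|\le D$.

On the $j$th gap, $\kappa'\ge\varepsilon_j^2/b_j$, that is, $\varepsilon_j/(\theta a_j)\le\delta\sqrt{\kappa'}$. Each of $\varepsilon'$, $\varepsilon b'/b$ and $\varepsilon|\partial_sG_i|$ is at most $3\varepsilon_j/(\theta a_j)$ there, and each vanishes in the interior of every $\mathcal I_j$. Hence

$$\big(\varepsilon'+\varepsilon b'/b+\varepsilon|\partial_sG_i|\big)|\dot s|=O(\delta D).\tag{13}$$

If $0<|q_i|\le\delta\varepsilon$, then
$$|q_i||\dot\xi_i|\le|\dot q_i|+\delta\varepsilon'|\dot s|=O(D).$$
Since $|\partial\lambda_i/\partial\xi_i|\le3\delta$, it follows that
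$$|q_i||\dot\lambda_i|\le3\delta|q_i||\dot\xi_i|+\delta\varepsilon\big(\|(\dot v,\dot w)\|+|\partial_sG_i||\dot s|\big)=O(\delta D).$$
As $\zeta'$ vanishes outside $[0,1]$, the derivative of $\zeta(t/\varepsilon)$ multiplied by $q_i$ is $O(\delta(|\dot t|+\varepsilon'|\dot s|))=O(\sqrt\delta D)$. If $|q_i|>\delta\varepsilon$, then simply $\dot F_{q_i}=z_0\dot q_i$. In both cases,
$$\dot F_{q_i}=z^{(i)}\dot q_i+O(\sqrt\delta D)\quad\text{with }z^{(i)}\in Z.$$

Where $|\xi_i|\le1$, we have $r\varepsilon\le3|q_i|$, and so $\omega\varepsilon^2|\dot\xi_i|=O(\delta\varepsilon D)$. Also $\|\partial_bP_B(v/b)\|\le1/b$. Together with (13), these bounds give
$$\dot F_t=\delta\dot t+O(\delta D),\qquad\dot F_s=\kappa'\dot s,\qquad(\dot F_v,\dot F_w)=\mathcal H(\dot v,\dot w)+O(\delta\varepsilon D).$$
All three expressions are $O(\sqrt\delta D)$. Consequently,
$$\|\dot F\|\le\big(\max_{z\in Z}|z|+O(\sqrt\delta)\big)\|\dot x\|$$
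and
$$2\langle\dot F,\dot x\rangle-\nu\|\dot F\|^2=2(D^2-\|\dot q\|^2)+\sum_i\big(2\operatorname{Re}z^{(i)}-\nu|z^{(i)}|^2\big)|\dot q_i|^2+O(\sqrt\delta D^2).$$
The same two estimates hold for $s<0$, where the coordinates are uncoupled.

Since $Z$ is a compact subset of $\Omega$, a sufficiently small $\delta$ gives $\|\dot F\|\le(L-1)\|\dot x\|$ and $\|\dot x-\nu\dot F\|\le\|\dot x\|$. Now apply Lemma 2.3 to $F$ and to $I-\nu F$. □

We fix this $\delta$. For $p\in[-1,1]^m$, run (1) with $H_1=H_2=Q=H$ and $A=S=I$, starting from

$$x_1=\big(0,\ 1/\Pi,\ (1,\dots,1),\ \rho_0(1,p),\ 0\big).\tag{14}$$

Then $u_n=(1-\sigma_n)P_Cx_n$. Write
$$u_n=(0,s_n,q_n,v_n,w_n),\qquad y_n:=u_n-\beta_nFu_n=(\beta_n\varepsilon(s_n),\hat s_n,\hat q_n,\hat v_n,\hat w_n),$$
so that

$$u_{n+1}=(1-\sigma_{n+1})P_C(u_n-\alpha_n\beta_nFu_n-\alpha_nFy_n).\tag{15}$$

Since $\kappa$ is $\delta$-Lipschitzian, $\kappa(s_n)/2\le\kappa(\hat s_n)\le\kappa(s_n)\le\delta s_n$. Hence

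$$(1-\sigma_{n+1})(s_n-\kappa(s_n))\le s_{n+1}\le s_n-\tfrac c2\kappa(s_n).\tag{16}$$

Thus $s_n$ is positive and decreases to zero. It does not depend on $p$. Let $N_j$ be the first $n$ with $s_n\le(1+2\theta)a_j$.

The function $s-\kappa(s)$ is increasing. So for $n<N_j$,
$$\hat s_n\ge(1+2\theta)a_j-\kappa_j\ge(1+\theta)a_j.$$
In particular, $N_j$ and $u_1,\dots,u_{N_j}$ do not depend on $\varepsilon_{j+1},\varepsilon_{j+2},\dots$.

**Lemma 3.6.** *For every sequence satisfying* (10), *the following assertions hold.*

(a) *If $s_n\le\sup\mathcal I_j$ and $n'>n$, then*
$$\sum_{i=n}^{n'-1}\varepsilon(s_i)^2\le\frac{b_j}{c\theta a_j}(s_n-s_{n'}).$$

(b) *The sequence $\|v_n\|$ is nonincreasing, and $\|\hat v_n\|\ge\|v_n\|/2$. For $n<N_j$, both $v_n$ and $\hat v_n$ have the form $\rho(1,p)$ with $\rho_j\le\rho\le\rho_0$.*

(c) *We have $|w_{n,i}|\le1/2$ and $|\hat w_{n,i}-w_{n,i}|\le\varepsilon(s_n)^2$. Moreover, $w_{n+1,i}=(1-\sigma_{n+1})(w_{n,i}+e_{n,i})$ with $|e_{n,i}|\le\varepsilon(s_n)^2$.*

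(d) *Both $\log|q_{n+1,i}|$ and $\log|\hat q_{n,i}|$ differ from $\log|q_{n,i}|$ by at most $1$, and $\big|\log|q_{n,i}|\big|\le n$.*

**Proof.** Part (a) follows from (12) and (16). Taking $j=1$, we obtain $\sum_n\varepsilon(s_n)^2\le1/\Pi$.

For $\|v\|\le1$, the vector $F_v$ is a multiple of $v$, with a factor in $[0,2\varepsilon^2/b]\subset[0,\delta]$. Hence $\hat v_n$ is $v_n$ multiplied by a number in $[1/2,1]$, and $v_{n+1}=(1-\sigma_{n+1})(1-f_n)v_n$ with $0\le f_n\le\delta$. For $n<N_j$ we also have $f_n\le2\varepsilon(s_n)^2/b_j$. Since $1-f_n\ge\exp(-2f_n)$, part (b) follows from the definition of $\rho_j$.

For (c), assume inductively that $|w_{n,i}|\le1/2$. Then $|F_{w_i}|\le\varepsilon(s_n)^2\le\delta$ at both $u_n$ and $y_n$, which gives the bounds on the increments. If $|w_{n,i}|\ge1/4$, both values of $F_{w_i}$ have the sign of $w_{n,i}$. Thus $|w_{n+1,i}|\le1/2$ in every case.

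Finally, $F_q(u_n)=z_0q_n$ because $t=0$ at $u_n$. Therefore $\hat q_n=(1-\beta_nz_0)q_n$, and $q_{n+1,i}=(1-\sigma_{n+1})\mu_n(z_0,z)q_{n,i}$ for some $z\in Z$. This multiplier has modulus in $[3/8,5/4]$, which proves (d). □

**Lemma 3.7.** *The sequence $\{\varepsilon_j\}$ can be chosen, subject to* (10), *so that for all $j$, $i$ and $p$,*

$$s_{N_j}\ge a_j,\qquad\sum_{n>N_j}\sigma_n\le b_j,\qquad\|v_{N_j}\|\le2b_j,\qquad|w_{N_j,i}-\rho_0\varphi_i(p)|\le4b_j.\tag{17}$$

**Proof.** Suppose that $\varepsilon_1,\dots,\varepsilon_{j-1}$ have been chosen. We show that (17) holds for every sufficiently small $\varepsilon_j$. Later choices do not affect it.

All asymptotic notation now refers to $\varepsilon_j\to0$ and is uniform in $p$ and $i$. Note that $b_j$, $\Phi_{j,i}$ and $\eta_j$ do not depend on $\varepsilon_j$, whereas $\kappa_j$ is a constant multiple of $\varepsilon_j^2$. We suppress $i$ and put
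$$w^*=\rho_0\varphi_i(p),\qquad n_0=\lceil1/\varepsilon_j\rceil.$$
Then $|w^*|\le b_0\le\omega/2$ and $\sum_{n\ge n_0}\sigma_n=o(1)$.

*Step 1: the state at time $n_0$.* We claim that

$$s_{n_0}\in\mathcal I_j,\quad s_{n_0}\ge(1-\theta)a_{j-1},\quad\|v_{n_0}\|\le8b_j,\quad|w_{n_0}-w^*|\le32b_j/c.\tag{18}$$

If $j=1$, then (16) gives $s_{n_0}\ge1-n_0\kappa_1=1-o(1)$. Lemma 3.6 gives $\|v_{n_0}\|\le b_0=4b_1$ and $|w_{n_0}|\le n_0\varepsilon_1^2=o(1)$. So (18) holds.

Let $j\ge2$, and write $a=a_{j-1}$ and $N=N_{j-1}$. On $[a,(1+2\theta)a]$ we have
$$\kappa(s)\ge\kappa_j+h(s-a),\qquad h:=\kappa_{j-1}/(4\theta a).$$
As long as $n\ge N$ and $s_n\ge a$, the number $\kappa_j+h(s_n-a)$ is at least $\kappa_j$. By (16), the next step multiplies it by at most $1-ch/2$. This can last for only $O(\log(1/\varepsilon_j))$ steps, so $s_{n_0}\le a$.

On the other hand, (16) and the monotonicity of $s-\kappa(s)$ give, for $n\ge N$,
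$$\min\{s_{n+1},a\}\ge\min\{s_n,a\}-\kappa_j-\sigma_{n+1}.$$
By the induction hypothesis, $s_{n_0}\ge a-n_0\kappa_j-b_{j-1}\ge(1-\theta)a$. In particular, $s_{n_0}\in\mathcal I_j$ and $s_N-s_{n_0}\le3\theta a$. Lemma 3.6 now yields $\|v_{n_0}\|\le2b_{j-1}=8b_j$ and
$$|w_{n_0}-w^*|\le4b_{j-1}+3b_{j-1}/c+b_{j-1}\le32b_j/c.$$
This proves (18).

*Step 2: the time spent in $\mathcal I_j$.* By (18), $n_0<N_j$. For $n_0\le n<N_j$, both $s_n$ and $\hat s_n$ lie in $\mathcal I_j$, and
$$s_n-s_{n+1}\le\kappa_j+\sigma_{n+1}/\Pi.$$
Hence $s_{N_j}=(1+2\theta)a_j-o(1)$, and the first two assertions of (17) follow. Furthermore,
$$(N_j-n_0)\kappa_j\ge(1-4\theta)a_j-o(1)\ge a_j/2,$$
which means that

$$(N_j-n_0)\varepsilon_j^2\ge\frac{b_j}{4\theta}=\frac{64b_j}{c^2\omega}.\tag{19}$$

Suppose that $\|v_{N_j}\|>2b_j$. Then $\|\hat v_n\|\ge b_j$ throughout this period, and (11) and (15) give $\|v_{n+1}\|\le\|v_n\|-c\varepsilon_j^2$. By (19), the total decrease exceeds $8b_j$, contrary to (18). This proves the third assertion of (17).

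*Step 3: the response of $q$.* For $n_0\le n\le N_j$, put
$$\xi_n=\log\frac{|q_n|}{r\varepsilon_j},\qquad\hat\xi_n=\log\frac{|\hat q_n|}{r\varepsilon_j},\qquad U_n=5\chi\Big(\frac{\Phi_{j,i}(\hat v_n)-\hat w_n}{b_j}\Big).$$
For $n_0\le n<N_j$, the ratio $t/\varepsilon$ at $y_n$ is exactly $\beta_n$, and the value of $\lambda_i$ there is
$$\psi(\hat\xi_n)\big(1+\eta_j\chi(U_n-\hat\xi_n)\big).$$
By Lemma 3.6(d), this value equals $1+\eta_j$ if $\xi_n\le U_n-2$, and it lies in $[0,1-\eta_j]$ if $\xi_n\ge U_n+2$. Since $\sigma_{n+1}=o(1)$, inequality (8) gives

$$\begin{aligned}\xi_n\le U_n-2&\ \Longrightarrow\ \xi_{n+1}\ge\xi_n+c_0\eta_j/4,\\ \xi_n\ge U_n+2&\ \Longrightarrow\ \xi_{n+1}\le\xi_n-c_0\eta_j/4.\end{aligned}\tag{20}$$

We also have $|U_n|\le5$ and $|\xi_{n+1}-\xi_n|\le1$. Using Lemma 3.6(d) once more, we obtain

$$|\xi_n|\le\max\{8,|\xi_{n_0}|\}=O(1/\varepsilon_j)\qquad(n_0\le n\le N_j).\tag{21}$$

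*Step 4: the position of $w$.* Suppose that $w_{N_j}<w^*-4b_j$. Let $n_1\ge n_0$ be the least index such that $w_n\le w^*-3b_j$ for all $n\in[n_1,N_j]$.

For $n_1\le n<N_j$, we have $\hat w_n\le w^*-2b_j$. Hence $U_n=5$, by (9) and Lemma 3.6(b). By (20) and (21), the sequence $\xi_n$ stays below $2$ for at most $O(1/\varepsilon_j)$ of these steps. Once it reaches $2$, it remains at least $2$, because it increases when $\xi_n\le3$ and never drops by more than $1$.

When $\xi_n\ge2$, we have $\chi(\xi_n)=\chi(\hat\xi_n)=1$. Since $w_n,\hat w_n\le\omega/2$, it follows that $F_{w_i}\le-\omega\varepsilon_j^2/2$ at both $u_n$ and $y_n$. Thus $e_n\ge c\omega\varepsilon_j^2/2$. The exceptional steps contribute $O(\varepsilon_j)$ in total, and the Tikhonov terms contribute $o(1)$. Therefore
$$w_{N_j}\ge w_{n_1}+\frac{c\omega}2(N_j-n_1)\varepsilon_j^2-o(1).$$

If $n_1>n_0$, minimality gives $w_{n_1}\ge w^*-3b_j-o(1)$, and so $w_{N_j}\ge w^*-3b_j-o(1)$. If $n_1=n_0$, then (18) and (19) give $w_{N_j}\ge w^*-o(1)$. Each alternative is a contradiction for small $\varepsilon_j$.

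The possibility $w_{N_j}>w^*+4b_j$ is excluded by the same argument with the signs reversed: then $U_n=-5$, and $\xi_n\le-2$ apart from $O(1/\varepsilon_j)$ steps. □

**Theorem 3.8.** *Let $L>1$, let the parameters be admissible for $A=I$, and let $k<1$ satisfy* (A) *or* (B). *Given $m,l\in\mathbb N$, set*
$$H_1=H_2=Q=\mathbb R^{m+3l+3},\qquad A=S=I.$$
*There are a hyperplane $C$ through the origin, an affine isometry $\iota:\mathbb R^m\to C$ and a linear isometry $\iota':\mathbb R^l\to C$ with the following property. For every continuous $\varphi:[-1,1]^m\to[-1,1]^l$, there is an $L$-Lipschitzian $k$-strict pseudocontraction $T$ on $H_1$ such that $T0=0$ and*
$$R(\iota p)=\iota'\varphi(p)\qquad\text{for all }p\in[-1,1]^m.$$

**Proof.** Take $T$ from Construction 3.4 and Lemmata 3.5 and 3.7. Since $0\in\Gamma$, Theorem 1.1 shows that the sequence starting from (14) converges to a point of $\Gamma$. The sequence $u_n=(1-\sigma_n)P_Cx_n$ has the same limit.

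By (16) and (17), this limit has $t=s=0$, $v=0$ and $w=\rho_0\varphi(p)$. Since $F$ vanishes there, $q=0$ as well.

Now replace $T$ by $x\mapsto\rho_0^{-1}T(\rho_0x)$. This preserves $L$ and $k$, and rescales the orbits by $\rho_0^{-1}$. The assertion holds with
$$\iota p=\big(0,\ (\rho_0\Pi)^{-1},\ \rho_0^{-1}(1,\dots,1),\ (1,p),\ 0\big),\qquad\iota'w=(0,0,0,0,w).$$
Neither isometry depends on $\varphi$. □

We record three consequences. In each of them $L>1$, $A=I$ and the parameters are admissible.

**Corollary 3.9.** *Let $\alpha_n\equiv\alpha$, $\beta_n\equiv\beta$ and $0\le k<1$. If $k\le k_*(\alpha,\beta)$, then $R$ is nonexpansive for every consistent problem with an $L$-Lipschitzian $k$-strict pseudocontraction. If $k>k_*(\alpha,\beta)$, then the conclusion of Theorem* 3.8 *holds.*

**Proof.** Combine Theorems 3.2(b) and 3.8. □

**Corollary 3.10.** *Let $k<1$ satisfy* (A) *or* (B). *Let $\Theta:[0,1]\to[0,\infty)$ be continuous and vanish exactly at $0$. Then there are a problem in $\mathbb R^7$, with an $L$-Lipschitzian $k$-strict pseudocontraction, and a point $x\in C$ such that*
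$$\limsup_{C\ni\tilde x\to x}\frac{\|R\tilde x-Rx\|}{\Theta(\|\tilde x-x\|)}=\infty.$$

**Proof.** In Theorem 3.8, take $m=l=1$, $\varphi(p)=\chi\big(\sqrt{\Theta(|p|)}\big)$ and $x=\iota0$. □

**Corollary 3.11.** *Let $k<1$ satisfy* (A) *or* (B). *There is a problem in $\ell^2$, with a closed subspace $C$ and an $L$-Lipschitzian $k$-strict pseudocontraction, whose solution mapping fails to be uniformly continuous on some bounded set.*

**Proof.** Let $T_j$ be given by Theorem 3.8 for $m=l=1$ and $\varphi(p)=\chi(jp)$. Form the Hilbert direct sum of these problems. Since $T_j0=0$, the mapping $\bigoplus_jT_j$ is well defined, and it has the same constants $L$ and $k$. An orbit that starts in one summand stays there.

The points $\iota0$ and $\iota(1/j)$ of the $j$th summand are at distance $1/j$, and their norms are bounded independently of $j$. Their images under $R$ are at distance $1$. □

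## 4. An application

Let $g:H_1\to\mathbb R$ be convex and differentiable, with a $\Lambda$-Lipschitzian gradient, where $\Lambda>0$. Reich and Taiwo [12, Theorem 4.1] use (1) with $S=I$, $T=I-\nabla g$ and $L=1+\Lambda$ to find
$$x\in C\cap\operatorname{argmin}g\quad\text{such that}\quad Ax\in Q.$$
Our results add the following stability statement.

**Theorem 4.1.** *Suppose that this problem has a solution and that the parameters are admissible. Then the solution selected by* (1) *depends continuously in norm on $x_1$. The dependence is nonexpansive if $\alpha_n+\sqrt{\beta_n}\le2/\Lambda$ for all $n$.*

**Proof.** Continuity follows from Theorem 3.2. By the Baillon–Haddad theorem [1],
$$\Lambda\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\|\nabla g(x)-\nabla g(y)\|^2.$$
Hence the proof of Lemma 3.1(d) applies with $\nu=2/\Lambda$. Under the stated condition, $\nu-\alpha_n\beta_n\ge\nu-\alpha_n\ge\sqrt{\beta_n}$, so the form (5) is nonnegative. Thus every step of (1) is nonexpansive, and so is $R$. □

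The mapping $F$ in (11) is not a gradient, and we do not claim that this condition is necessary for gradients.

## 5. Examples

**Example 5.1.** Take the weights $\alpha_n=0.01$ and $\beta_n=0.035$ used in [12, Example 5.1], together with $L=5$ and any $\gamma_n,\tau_n$ admissible for $A=I$. Formula (2) gives $k_*=0.8095\ldots$. So $R$ is nonexpansive for every $5$-Lipschitzian $0.80$-strict pseudocontraction.

Now apply Theorem 3.8 with $k=0.81$ and a Peano curve $\varphi:[-1,1]\to[-1,1]^2$. We obtain a problem in $\mathbb R^{10}$ for which every orbit converges, while the limits of the orbits starting on one line segment fill a square.

**Example 5.2.** Take $\tau_n=0$. For $Q=H_2$ and $S=I$, scheme (1) coincides with the Ishikawa-type extragradient scheme of Chen et al. [7], as stated in [12, (7)]. Theorem 3.8 therefore applies to that scheme for all weights satisfying (iii), with any $L>1$. Choosing a continuous nowhere differentiable $\varphi$, we obtain a problem in $\mathbb R^7$ whose solution mapping, restricted to a segment, is nowhere differentiable.

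In both examples the irregularity is caused by the Ishikawa step. If $W_n$ is replaced by a Mann step $I-\lambda F$ with $0<\lambda<1-k$, then all iterates for the same problems depend nonexpansively on $x_1$.

## 6. Conclusions

The weak convergence theorem of Reich and Taiwo can be strengthened, without further assumptions, to include norm-continuous dependence of the limit on the starting point. For $L>1$ it cannot be strengthened to include any modulus of continuity, even in $\mathbb R^7$, and no summable Tikhonov sequence changes this. For constant weights and strict pseudocontractions, formula (2) locates the transition from nonexpansive to arbitrary continuous dependence exactly.

We have not determined the exact threshold for variable weights. We also leave open whether Theorem 3.8 has analogues for $T=I-\nabla g$, for mappings with Hölder continuous derivatives, and for the Ishikawa iteration without a projection.
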